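# An extremum principle on pairs of characteristics for Goursat-Darboux systems with constraints on a curvilinear boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study controlled Goursat-Darboux systems in a domain bounded by the coordinate axes and an arbitrary non-increasing curve. The controls are measurable, and the data have locally Lipschitz derivatives in the state variables. The first derivatives of the state may be subject to pointwise convex constraints on the curve; in particular, the trace of the state may be prescribed. Under a uniform normality condition, which is void when there is no such constraint, we obtain bounded multipliers, Pontryagin's principle, and a further condition. On the two characteristics ending at almost any point of the curve, the optimal control is minimal, among normal controls, for a coupled control problem governed by ordinary differential equations. For unconstrained problems, this condition is equivalent to first-order stationarity with respect to the area $d$ on which the control is changed. It then limits any decrease of the cost to a multiple of $d^{3/2}$, and this exponent is sharp.

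## 1. Introduction.

A controlled Goursat-Darboux system consists of an equation and data on two characteristics:

$$x_{st}=f(s,t,x,x_s,x_t,u)\ \text{ in } G,\qquad x(s,0)=x_1(s),\quad x(0,t)=x_2(t). \tag{1.1}$$

When $G$ is a rectangle, pointwise principles of Pontryagin's type are classical [PS, Su]. They have been extended to summable mixed derivatives [LS] and to restrictions on the state [Sr2, GS]. Srochko [Sr1] found a stronger condition, now called the variational maximum principle. It comes from varying the control on a thin strip, and says that an optimal control solves a one-dimensional control problem on each single characteristic. For this line of work see also [VST], and [AP] for first-order systems controlled through their initial and boundary data.

Belbas [B] replaced the rectangle by a domain bounded by the axes and a non-increasing, piecewise $C^2$ curve $(\gamma)$ with arc length $\mu$. His functional is

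$$J=\iint_G\Phi(s,t,x,x_s,x_t,u)\,ds\,dt+\int_{(\gamma)}\Phi_1(s,t,x,x_\mu)\,d\mu+\sum_{P\in\mathbf P}\Phi_0(P,x(P)). \tag{1.2}$$

For piecewise continuous controls, and with the state free on $(\gamma)$, he derived Hamiltonian equations, their side conditions, and the pointwise principle [B, Theorem 5.1].

We improve that theorem in three respects.

(1). Two characteristics end at an oblique point of $(\gamma)$, and the boundary cost couples them. We prove an extremum principle for simultaneous changes of the control on both. It is strictly stronger than the pointwise principle together with all conditions on single characteristics (example 6.2). No smoothness of the curve or of the control is needed.

(2). We allow constraints along the whole of $(\gamma)$, such as a prescribed trace, which is the analogue of a fixed end point. Constraints of infinite dimension are usually handled by a finite codimensionality hypothesis in a function space [F, LY, LLZ] or, for convex problems, by regularization [SS]. Our hypothesis is the uniform normality of a family of ordinary control systems. Theorem 5.1 then gives one bounded multiplier for which the pointwise principle holds, and for which the principle on pairs holds against all normal competitors. Neither the uniformity nor the restriction to normal competitors can be removed (examples 6.4 and 6.5).

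(3). We prove converses. For the unconstrained problem (1.1), (1.2), the new principle is equivalent to first-order stationarity in Ekeland's metric, with a remainder of optimal order (theorem 5.2). Theorem 5.3 is a converse for constrained problems under additional regularity assumptions.

To our knowledge, the principle on pairs with boundary constraints and these converses are new. Several tools are borrowed. Strip variations come from [Sr1]. The use of Ekeland's principle [E] with a square-root penalty follows [F, LY]. The last estimate in the proof of theorem 5.2 is a continuous analogue of a bound on sums of minimum degrees in graphs [CN]. Pointwise state constraints in the interior of $G$ are not treated.

## 2. Statement of the problem.

Let $\gamma(\mu)=(S(\mu),T(\mu))$, $0\le\mu\le L$, be a curve from $(a,0)$ to $(0,b)$, parametrized by arc length, with $S$ non-increasing and $T$ non-decreasing. We set

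$$W(s,t):=[0,s]\times[0,t],\qquad G:=\bigcup_\mu W(\gamma(\mu)),\qquad E(s,t):=\{(\sigma,\tau)\in G:\sigma\ge s,\ \tau\ge t\}.$$

The weights $w_1:=-S'$ and $w_2:=T'$ are non-negative, and $w_1^2+w_2^2=1$ a.e. The inverse functions $\mu_1(s)$ of $S$ and $\mu_2(t)$ of $T$ are defined outside countable sets.

**Definition 2.1.** The *hook* $\Gamma_\mu$ consists of leg 1, $\{S(\mu)\}\times[0,T(\mu)]$, and leg 2, $[0,S(\mu)]\times\{T(\mu)\}$. It carries the measure

$$\int_{\Gamma_\mu}\varphi:=w_1\int_0^{T}\varphi(S,t)\,dt+w_2\int_0^{S}\varphi(s,T)\,ds, \tag{2.1}$$

whose mass is at most $a+b$. A leg of weight zero is always discarded. ///

By appendix A, a statement that holds a.e. in $G$ holds a.e. on almost every hook.

A control is a measurable map from $G$ to a separable metric space $U$. The state $x$ takes values in $\mathbb R^n$ and solves (1.1) in integral form, with $x_{st}\in L^\infty(G)$. We write

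$$y=(x,p,q):=(x,x_s,x_t),\qquad z(\mu)=(z_1,z_2):=\big(w_1x_s(\gamma(\mu)),\,w_2x_t(\gamma(\mu))\big).$$

By (A.3), the tangential derivative is $x_\mu=z_2-z_1$. For a finite set $\mathbf P\subset G$ and an integer $l\ge0$, consider the $\mathbb R^{1+l}$-valued functional

$$J(u)=(J^0,J'):=\iint_G\Phi(s,t,y,u)+\int_0^L\Phi_1(\mu,x(\gamma(\mu)),z(\mu))\,d\mu+\sum_{P\in\mathbf P}\Phi_0(P,x(P)). \tag{2.2}$$

The problem is to minimize $J^0$ subject to

$$J'(u)\in C_0,\qquad z(\mu)\in C(\mu)\ \text{ for a.e. }\mu. \tag{2.3}$$

Controls that satisfy (2.3) are *admissible*. The problem is *unconstrained* if $l=0$ and $C(\mu)=\mathbb R^{2n}$; this case includes (1.2).

The following assumptions hold throughout.

(H1) The functions $x_1,x_2$ are Lipschitz, and $x_1(0)=x_2(0)$.

(H2) The functions $f,\Phi,\Phi_1,\Phi_0$ are Borel, and differentiable in their state arguments. On bounded sets of those arguments, uniformly in the remaining ones, the functions and their derivatives are bounded and the derivatives are Lipschitz. The derivative $f_y$ is globally bounded. The functions $f,\Phi,f_y,\Phi_y$ are continuous in $u$.

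(H3) The sets $C_0\subseteq\mathbb R^l$ and $C(\mu)\subseteq\mathbb R^{2n}$ are nonempty, closed and convex, and $C(\mu)$ is measurable in $\mu$.

Each control has a unique state, and $y$ is bounded independently of the control (appendix B). The controls form a complete metric space under Ekeland's distance

$$d(u,\bar u):=\text{area of }\{u\ne\bar u\}.$$

**Definition 2.2.** An admissible control $u^*$ is *stationary* if, for every $\kappa>0$,
$$J^0(u)\ge J^0(u^*)-\kappa\,d(u,u^*)$$
for all admissible $u$ in some $d$-neighbourhood of $u^*$. ///

Every optimal control is stationary.

We use Ekeland's principle [E] in the following form. Let $F\ge0$ be continuous on a complete metric space, let $u_0$ be a point, and let $\kappa>0$. Then there is $u_1$ with $\kappa\,d(u_0,u_1)\le F(u_0)$ and $F(u)\ge F(u_1)-\kappa\,d(u,u_1)$ for all $u$.

Multipliers are row vectors, and the arguments $s,t$ are usually omitted. Unless stated otherwise, $K$ denotes constants that depend only on the data.

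## 3. Hamiltonian equations and side conditions.

Fix a reference control $\bar u$; a bar denotes evaluation along it. For $\nu\in\mathbb R^{1+l}$ and $\lambda\in L^2(0,L;\mathbb R^{2n})$, set

$$H(y,\psi,u):=\nu\Phi(y,u)+\psi f(y,u),\qquad \alpha=(\alpha_1,\alpha_2):=\lambda+\nu\bar\Phi_{1,z}. \tag{3.1}$$

The co-state is the solution $\psi=\psi^0+\psi^1+\psi^2$ of

$$\begin{aligned}
\psi^0(s,t)&=\iint_{E(s,t)}\bar H_x+\int_{\{\gamma(\mu)\in E(s,t)\}}\nu\bar\Phi_{1,x}\,d\mu+\sum_{P\in\mathbf P\cap E(s,t)}\nu\bar\Phi_{0,x},\\
\psi^1(s,t)&=\alpha_1(\mu_1(s))+\int_t^{T(\mu_1(s))}\bar H_p(s,\tau)\,d\tau,\\
\psi^2(s,t)&=\alpha_2(\mu_2(t))+\int_s^{S(\mu_2(t))}\bar H_q(\sigma,t)\,d\sigma .
\end{aligned} \tag{3.2}$$

On each hook we define

$$\chi:=\psi^0+\psi^2\ \text{ on leg 1},\qquad \chi:=\psi^0+\psi^1\ \text{ on leg 2}. \tag{3.3}$$

**Theorem 3.1.** (a) The system (3.2) has a unique solution $\psi\in L^2(G)$. The norm of $\psi$ in $L^2(G)$, and the norm of $\chi$ in $L^2$ of any leg, are at most $K(|\nu|+\|\lambda\|_2)$. If $\lambda$ is bounded, so are $\psi$ and $\chi$.

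(b) If $\Delta$ denotes the increment from $\bar u$ to another control, then

$$\iint_G\psi\,\Delta x_{st}=\iint_G\bar H_y\Delta y+\int_0^L(\alpha\,\Delta z+\nu\bar\Phi_{1,x}\Delta x)\,d\mu+\sum_{P\in\mathbf P}\nu\bar\Phi_{0,x}\Delta x(P). \tag{3.4}$$

(c) Let $d(u_k,\bar u)\to0$, $\nu_k\to\nu$, and $\lambda_k\to\lambda$ weakly in $L^2$. Then the corresponding $\psi_k$ converge to $\psi$ weakly in $L^2(G)$, and $\chi_k\to\chi$ weakly in $L^2$ of each leg.

**Proof:** By (A.1), the terms of (3.2) that do not contain $\psi$ have $L^j(G)$ norm at most $K(|\nu|+\|\lambda\|_j)$, for $j=2,\infty$. Appendix B gives unique solvability and the same bounds for $\psi$.

For fixed $s$, the function $\psi^2(s,\cdot)\in L^2(dt)$ is a bounded linear image of $(\alpha_2,\bar H_q)\in L^2(0,L)\times L^2(G)$, uniformly in $s$. This follows from (A.1) and the Cauchy-Schwarz inequality. Also $|\psi^0|\le K(|\nu|+\|\psi\|_2)$. Leg 2 is symmetric, and (a) follows.

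For (b), put $g=\Delta x_{st}$. Then $\Delta x=\iint_{W(s,t)}g$, $\Delta p=\int_0^tg\,d\tau$ and $\Delta q=\int_0^sg\,d\sigma$. Insert these in the right side of (3.4), and use Fubini's theorem and (A.1). The coefficient of $g$ is the sum of the right sides of (3.2).

In (c), the states converge uniformly, and $y_k,z_k$ converge in $L^1$, by (B.1). So the coefficients of (3.2) converge boundedly in measure, and their products with weakly convergent sequences converge weakly. Every weak limit point of the bounded sequence $\psi_k$ therefore solves (3.2) and equals $\psi$. Hence $\alpha,\bar H_x,\bar H_p,\bar H_q$ also converge weakly, and the representation used for (a) gives the assertion about $\chi_k$. ///

**Remark 3.1.** Wherever its terms are smooth, (3.2) can be differentiated to give $\psi_{st}=\bar H_x-\partial_s\bar H_p-\partial_t\bar H_q$, the Hamiltonian equation of [B]. The boundary conditions and the jumps across characteristics through vertices are built into (3.2). We shall use only the integral form. ///

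## 4. Control problems on pairs of characteristics.

A *hook control* is a measurable map $\omega:\Gamma_\mu\to U$. A control and its restriction to a hook are denoted by the same letter. Hook controls form a complete metric space under $\delta_\mu(\omega,\omega'):=\int_{\Gamma_\mu}1_{\{\omega\ne\omega'\}}$. By (A.2),

$$\int_0^L\delta_\mu(u,\bar u)\,d\mu=2\,d(u,\bar u). \tag{4.1}$$

**Definition 4.1.** The trajectory $y^\omega$ of $\omega$ *relative to* $\bar u$ is given by the ordinary differential equations

$$\begin{aligned}
y^\omega&=(\bar x,p^\omega,\bar q),& \partial_tp^\omega&=f(y^\omega,\omega),& p^\omega(0)&=x_1'(S)&&\text{on leg 1},\\
y^\omega&=(\bar x,\bar p,q^\omega),& \partial_sq^\omega&=f(y^\omega,\omega),& q^\omega(0)&=x_2'(T)&&\text{on leg 2}.
\end{aligned}$$

Its end value is $z^\omega:=(w_1p^\omega(T),w_2q^\omega(S))$. We call $\omega$ *feasible* if $z^\omega\in C(\mu)$. Its cost is

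$$I_\mu(\omega):=\int_{\Gamma_\mu}\big[\nu\Phi(y^\omega,\omega)+\chi f(y^\omega,\omega)\big]+\nu\Phi_1(\mu,\bar x(\gamma(\mu)),z^\omega). \tag{4.2}$$

///

For $\omega=\bar u$ we recover $\bar y$ and $\bar z$. For another control $u$, the hook quantities $y^u,z^u$ generally differ from its true quantities $y,z$.

**Definition 4.2.** For $\ell=(\ell_1,\ell_2)\in\mathbb R^{2n}$, let $\pi$ solve
$$\pi(t)=\ell_1+\int_t^T\pi f_p(y^\omega,\omega)\,d\tau\ \text{ on leg 1},\qquad \pi(s)=\ell_2+\int_s^S\pi f_q(y^\omega,\omega)\,d\sigma\ \text{ on leg 2}.$$
Set

$$\begin{aligned}
h_\mu(\omega,\ell)&:=\int_{\Gamma_\mu}\sup_{v\in U}\pi\,[f(y^\omega,\omega)-f(y^\omega,v)],\\
r_\mu(\omega)&:=\min\Big\{1,\ \inf_{|\ell|=1}\Big[h_\mu(\omega,\ell)+\sup_{c\in C(\mu)}\ell(c-z^\omega)\Big]\Big\}.
\end{aligned} \tag{4.3}$$

We call $\omega$ *normal* if it is feasible and $r_\mu(\omega)>0$. ///

For feasible $\omega$, both terms in the bracket are non-negative and lower semicontinuous in $\ell$. So normality has its usual meaning: $\omega$ is not an extremal of the hook problem with cost multiplier zero. The number $r_\mu$ does not involve $\nu$, $\lambda$ or $J$. If $C(\mu)=\mathbb R^{2n}$, then $r_\mu\equiv1$. For a measurable family of hook controls, $r_\mu$ is Lebesgue measurable in $\mu$, by the measurable projection theorem.

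The next lemma is proved in appendix B.

**Lemma 4.1.** Let $\bar u,\tilde u$ be controls at distance $d$. Then $|\bar x-\tilde x|\le Kd$, and the following holds for a.e. $\mu$. Let $\omega,\tilde\omega$ differ on a set of length $m_i$ on leg $i$. Take the quantities of $\omega$ relative to $\bar u$, and those of $\tilde\omega$ relative to $\tilde u$. Then on leg 1, and symmetrically on leg 2,

$$\sup_t|p^\omega-p^{\tilde\omega}|+\int_0^T|y^\omega-y^{\tilde\omega}|\,dt\le K(d+m_1).$$

Moreover, for a constant $K_1>0$ depending only on the data,

$$|z^\omega-z^{\tilde\omega}|+|r_\mu(\omega)-r_\mu(\tilde\omega)|\le K_1\big(d+\delta_\mu(\omega,\tilde\omega)\big). \tag{4.4}$$

For a fixed reference control, $z^\omega$, $r_\mu(\omega)$ and $I_\mu(\omega)$ are continuous under a.e. convergence of $\omega$.

We also need a quantitative form of the classical local controllability of normal processes.

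**Lemma 4.2.** There are $c_1,K>0$ with the following property. If $r_\mu(\omega)\ge\rho>0$ and $e:=\operatorname{dist}(z^\omega,C(\mu))\le c_1\rho^2$, then some feasible $\omega'$ satisfies $\delta_\mu(\omega,\omega')\le Ke/\rho$.

**Proof:** Apply Ekeland's principle to the distance of the end value from $C(\mu)$, with $\kappa=\rho/(4(a+b))$. We get $\omega'$ with $\delta_\mu(\omega,\omega')\le e/\kappa$. If $c_1$ is small, (4.4) gives $r_\mu(\omega')\ge\rho/2$.

Suppose $z^{\omega'}\notin C(\mu)$. The distance function is differentiable at $z^{\omega'}$. Its gradient $\ell$ is a unit vector with $\ell(c-z^{\omega'})\le0$ for $c\in C(\mu)$. Make a needle variation of $\omega'$, with value $v$ and length $\varepsilon$, at a Lebesgue point of leg $i$. It moves $\omega'$ by at most $w_i\varepsilon$, and it changes the distance by
$$w_i\varepsilon\,\pi[f(y^{\omega'},v)-f(y^{\omega'},\omega')]+o(\varepsilon).$$
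Letting $v$ run through a countable dense set, we see that the integrand of $h_\mu(\omega',\ell)$ is at most $\kappa$ a.e. Thus $r_\mu(\omega')\le\kappa(a+b)=\rho/4$, a contradiction. ///

Now let $\Theta(\mu,z)$ be a scalar function with the regularity required of $\Phi_1$ in (H2), and put

$$\mathcal J(u):=\nu J(u)+\int_0^L\Theta(\mu,z(\mu))\,d\mu .$$

Take the co-state for $\lambda=\Theta_z(\mu,\bar z)$; it is bounded. Define

$$\begin{aligned}
\Delta_vH&:=H(\bar y,\psi,v)-H(\bar y,\psi,\bar u),\\
\mathcal E_\mu(\omega)&:=I_\mu(\omega)-I_\mu(\bar u)+\Theta(\mu,z^\omega)-\Theta(\mu,\bar z),\\
R_\mu(\omega)&:=\mathcal E_\mu(\omega)-\int_{\Gamma_\mu}\Delta_\omega H .
\end{aligned}$$

In the next theorem the constants may also depend on $\nu$ and $\Theta$.

**Theorem 4.3.** For every control $u$, with $d=d(u,\bar u)$,

$$\mathcal J(u)-\mathcal J(\bar u)=\iint_G\Delta_uH+\int_0^LR_\mu(u)\,d\mu+O(d^2). \tag{4.5}$$

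Let $\omega$ differ from $\bar u$ on a set of length $m_i$ on leg $i$, and put $\delta=w_1m_1+w_2m_2$. If $\omega'$ is obtained from $\omega$ by restoring $\bar u$ on a set of length $m_i'$ on leg $i$, then

$$|R_\mu(\omega)-R_\mu(\omega')|\le K\sum_{i=1}^2w_im_i'(m_i+\delta). \tag{4.6}$$

In particular,

$$|R_\mu(\omega)|\le K\delta\max_i m_i. \tag{4.7}$$

**Proof:** Let
$$Y(y;v):=H(y,\psi,v)-H(\bar y,\psi,v)-\bar H_y(y-\bar y),$$
and let $Z(x,z)$ be $\nu\Phi_1+\Theta$ minus its first-order Taylor polynomial at $(\bar x,\bar z)$. By (H2), $Y_y$ is Lipschitz in $y$, and

$$|Y|\le K|y-\bar y|,\qquad |Y_y|\le K(1_{\{v\ne\bar u\}}+|y-\bar y|),\qquad |\nabla Z|\le K(|x-\bar x|+|z-\bar z|). \tag{4.8}$$

On leg 1, Fubini's theorem and (3.2) give
$$w_1\int_0^T\psi^1\,[f(y^\omega,\omega)-\bar f]\,dt=\alpha_1(z_1^\omega-\bar z_1)+w_1\int_0^T\bar H_p(p^\omega-\bar p)\,dt,$$
and likewise on leg 2. Since $\chi=\psi-\psi^i$ on leg $i$, it follows that

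$$R_\mu(\omega)=\int_{\Gamma_\mu}Y(y^\omega;\omega)+Z(\bar x,z^\omega). \tag{4.9}$$

Next, add $0=\iint\psi(\Delta f-\Delta x_{st})$ to the increment of $\mathcal J$, and use (3.4). The Taylor remainders of the point terms are $O(d^2)$, so

$$\mathcal J(u)-\mathcal J(\bar u)=\iint_G\big[\Delta_uH+Y(y;u)\big]+\int_0^LZ(x,z)\,d\mu+O(d^2).$$

Regard $p^u,q^u$ as functions on $G$. Lemma 4.1 gives $y-(\bar x,p^u,q^u)=O(d)$ and $z-z^u=O(d)$ uniformly. It also shows that $y-\bar y$ and $z-\bar z$ are $O(d)$ in $L^1$. By (4.8), replacing $y$ by $(\bar x,p^u,q^u)$ and $(x,z)$ by $(\bar x,z^u)$ changes the integrals by $O(d^2)$.

Since $Y(\bar y;u)=0$ and $Y_y$ is Lipschitz,
$$|Y(\bar x,p^u,q^u;u)-Y(\bar x,p^u,\bar q;u)-Y(\bar x,\bar p,q^u;u)|\le K|p^u-\bar p|\,|q^u-\bar q|\le Km_1(s)m_2(t).$$
Here $m_1(s)$ and $m_2(t)$ are the lengths of the vertical and horizontal sections of $\{u\ne\bar u\}$. The right side has integral at most $Kd^2$. Now (A.1) and (4.9) give (4.5).

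For (4.6), note that on leg $i$ both $y^\omega$ and $y^{\omega'}$ lie within $Km_i$ of $\bar y$, and within $Km_i'$ of each other. By the first bound in (4.8), changing $Y(y^\omega;\omega)$ to $Y(y^\omega;\omega')$ changes the integral over the leg by at most $Kw_im_im_i'$. By the second bound, so does the further change to $Y(y^{\omega'};\omega')$. By the third, $Z$ changes by at most $K\delta\sum w_im_i'$. This proves (4.6). The choice $\omega'=\bar u$ gives (4.7). ///

## 5. An extremum principle and its converses.

In this section hook quantities are taken relative to $u^*$, unless another reference control is indicated.

**Theorem 5.1.** Assume (H1)-(H3). Let $u^*$ be stationary, and suppose that

$$r_*:=\operatorname*{ess\,inf}_{\mu}r_\mu(u^*)>0. \tag{5.1}$$

Then there are $\nu=(\nu_0,\nu')$ with $\nu_0\ge0$ and $\lambda\in L^\infty(0,L;\mathbb R^{2n})$, with $(\nu,\lambda)\ne0$, such that the following holds for the corresponding co-state $\psi$.

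(i) $\nu'(c-J'(u^*))\le0$ for all $c\in C_0$. For a.e. $\mu$, $\lambda(\mu)(c-z^*(\mu))\le0$ for all $c\in C(\mu)$.

(ii) For a.e. $(s,t)\in G$, $\ H(y^*,\psi,u^*)\le H(y^*,\psi,v)$ for all $v\in U$.

(iii) For a.e. $\mu$, $\ I_\mu(u^*)\le I_\mu(\omega)$ for every normal hook control $\omega$.

(iv) If every $C(\mu)$ is an affine subspace, then $(\nu,\psi)\ne0$.

If $C(\mu)=\mathbb R^{2n}$ for all $\mu$, then (5.1) holds automatically, $\lambda=0$, and every hook control is normal. If also $l=0$, we may take $\nu=1$.

**Proof:** We penalize the constraints, and we also penalize loss of normality. The second penalty keeps the approximate multipliers from concentrating on a small set of hooks. In this proof, $K$ may depend on $r_*$ but not on the index $k$. Constants in $O(\cdot)$ may depend on $k$.

*Step 1. Penalized problems.* By theorem 3.1(a), there is $K_0$ such that $2|I_\mu(\omega)|\le K_0$ for all reference controls, all $\omega$, and all multipliers with $|\nu|^2+\|\lambda\|_2^2\le1$. For $k\ge1$ put

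$$\rho_k:=\frac{r_*}{4k},\qquad M_k:=\frac{K_0+1}{\rho_k},\qquad \Xi^k_\mu(\omega):=M_k\big(2\rho_k-r_\mu(\omega)\big)_+ .$$

The function $\Xi^k_\mu$ is $K_1M_k$-Lipschitz for $\delta_\mu$, and it vanishes when $r_\mu(\omega)\ge r_*/2$.

Choose $0<\beta_k\le2^{-k}$ so small that the inequality of definition 2.2, with $\kappa=1/(2k)$, holds within distance $k\beta_k$ of $u^*$. Let $D_k:=(-\infty,J^0(u^*)-\beta_k]\times C_0$, and define

$$N_k(u):=\Big[\operatorname{dist}^2(J(u),D_k)+\int_0^L\operatorname{dist}^2(z(\mu),C(\mu))\,d\mu\Big]^{1/2},\qquad F_k(u):=N_k(u)+\int_0^L\Xi^k_\mu(u)\,d\mu .$$

By lemma 4.1, $J$ is Lipschitz and $F_k$ is continuous. Also $F_k(u^*)=\beta_k$. Ekeland's principle gives $u_k$ with

$$d_k:=d(u_k,u^*)\le k\beta_k,\qquad F_k(u)\ge F_k(u_k)-d(u,u_k)/k\quad\text{for all }u.$$

We have $N_k(u_k)>0$. Otherwise $u_k$ would be admissible with $J^0(u_k)\le J^0(u^*)-\beta_k$, whereas stationarity gives $J^0(u_k)\ge J^0(u^*)-\beta_k/2$. Put

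$$\nu_k:=\frac{J(u_k)-\operatorname{proj}_{D_k}J(u_k)}{N_k(u_k)},\qquad \lambda_k:=\frac{z_k-\operatorname{proj}_{C(\mu)}z_k}{N_k(u_k)},\qquad \Theta_k(\mu,z):=\frac{\operatorname{dist}^2(z,C(\mu))}{2N_k(u_k)}.$$

Then $\lambda_k=\Theta_{k,z}(\mu,z_k)$, and

$$|\nu_k|^2+\|\lambda_k\|_2^2=1,\qquad \lambda_k(\mu)(c-z_k(\mu))\le0\quad\text{for }c\in C(\mu). \tag{5.2}$$

We write $\mathcal J_k,\psi_k,\chi_k,H_k,I^k_\mu,\mathcal E^k_\mu,h^k_\mu,r^k_\mu$ for the objects of sections 3 and 4 formed with $u_k,\nu_k,\Theta_k$. By concavity of the square root,
$$N_k(u)-N_k(u_k)\le\frac{N_k(u)^2-N_k(u_k)^2}{2N_k(u_k)}\le\mathcal J_k(u)-\mathcal J_k(u_k)+\frac{|J(u)-J(u_k)|^2}{2N_k(u_k)}.$$
Therefore, with $d=d(u,u_k)$,

$$\mathcal J_k(u)-\mathcal J_k(u_k)+\int_0^L\big[\Xi^k_\mu(u)-\Xi^k_\mu(u_k)\big]d\mu\ge-d/k-O(d^2). \tag{5.3}$$

Let $B_k:=\{\mu:\delta_\mu(u_k,u^*)>r_*/(4K_1)\}$. By (4.1), $|B_k|\le Kk2^{-k}$. Outside $B_k$ we have $r_\mu(u_k)\ge3r_*/4$. So for $\mu\notin B_k$, the function $\Xi^k_\mu$ vanishes within $\delta_\mu$-distance $r_*/(4K_1)$ of $u_k$.

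*Step 2. Two kinds of variations.* Fix a countable dense set $U_0\subseteq U$.

First let $u=v\in U_0$ on a square of side $\varepsilon$ centred at an interior point of $G$, and $u=u_k$ elsewhere. By (4.1) and (4.7), the integral of $R_\mu$ in (4.5) is $O(\varepsilon^3)$. For small $\varepsilon$, only $B_k$ contributes to the integral in (5.3). Its contribution is at most $K_1M_k\int_{B_k}\delta_\mu(u,u_k)\,d\mu$, which we evaluate by (A.2). Lebesgue's differentiation theorem and continuity in $v$ give, a.e. in $G$ and for all $v\in U$,

$$\Delta_vH_k\ge-e_k,\qquad e_k(s,t):=\frac1k+K_1M_k\big[1_{B_k}(\mu_1(s))+1_{B_k}(\mu_2(t))\big]. \tag{5.4}$$

By appendix A, for a.e. $\mu$,

$$\int_{\Gamma_\mu}e_k\le K\big(1/k+M_k|B_k|+M_k1_{B_k}(\mu)\big). \tag{5.5}$$

Next let $\omega=(\omega_1(t),\omega_2(s))$ be a pair of $U_0$-valued step functions on $[0,b]$ and $[0,a]$, with rational break points. It defines a hook control on every hook. Let $\Lambda=[\mu_0,\mu_0+\varepsilon]$. The strips $\{\mu_1(s)\in\Lambda\}$ and $\{\mu_2(t)\in\Lambda\}$ have width at most $\varepsilon$. Let $u$ equal $\omega_i$ at points that lie only in the $i$-th strip, and $u_k$ at all other points. Then $d(u,u_k)\le(a+b)\varepsilon$.

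For a.e. $\mu\in\Lambda$, the restriction of $u$ to $\Gamma_\mu$ is $\omega$ with $u_k$ restored on length at most $\varepsilon$ of each leg. For a.e. $\mu\notin\Lambda$, each leg meets $\{u\neq u_k\}$ in length at most $\varepsilon$. We use (4.6) in the first case, and (4.7) and (4.1) in the second. Then (4.5) becomes
$$\mathcal J_k(u)-\mathcal J_k(u_k)=\int_\Lambda\mathcal E^k_\mu(\omega)\,d\mu+O(\varepsilon^2).$$
For small $\varepsilon$, the integral in (5.3) is at most
$$\int_\Lambda\big[\Xi^k_\mu(\omega)-\Xi^k_\mu(u_k)\big]d\mu+2K_1M_k|B_k|\,\varepsilon+O(\varepsilon^2).$$
Divide (5.3) by $\varepsilon$ and let $\varepsilon\to0$. For a.e. $\mu$ we obtain

$$\mathcal E^k_\mu(\omega)+\Xi^k_\mu(\omega)-\Xi^k_\mu(u_k)\ge-\eta_k,\qquad \eta_k:=\frac{a+b}k+2K_1M_k|B_k|\to0. \tag{5.6}$$

There are countably many such pairs $\omega$, and every hook control is an a.e. limit of them. By lemma 4.1, (5.6) therefore holds for all $k$ and all hook controls, outside a single null set of $\mu$.

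*Step 3. Lower bounds for $r^k_\mu(u_k)$.* Let $\omega$ be feasible relative to $u^*$, with $r_\mu(\omega)\ge\rho>0$. By (4.4), lemma 4.2 applies to $\omega$ relative to $u_k$, with $\rho/2$ in place of $\rho$, for all $k$ beyond a threshold independent of $\mu$ and $\omega$. It yields $\omega_k$, feasible relative to $u_k$, with $\delta_\mu(\omega_k,\omega)\le Kd_k/\rho$. After raising the threshold, $r_\mu(\omega_k)\ge\rho/2\ge2\rho_k$.

Thus $\Xi^k_\mu(\omega_k)=0$, and $\Theta_k$ vanishes at the end value of $\omega_k$. Since $\Theta_k\ge0$, (5.6) gives

$$I^k_\mu(\omega_k)-I^k_\mu(u_k)\ge\Xi^k_\mu(u_k)-\eta_k. \tag{5.7}$$

Take $\omega=u^*$ and $\rho=r_*$. For large $k$ we get $\Xi^k_\mu(u_k)\le K_0+1$, that is, $r_\mu(u_k)\ge\rho_k$. Since $d_k/\rho_k\to0$, (4.4) gives, for large $k$,

$$r^k_\mu(u_k)\ge\rho_k/2\ \text{ a.e.},\qquad r^k_\mu(u_k)\ge r_*/2\ \text{ a.e. outside }B_k. \tag{5.8}$$

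*Step 4. Bounds for the multipliers.* On $\Gamma_\mu$, let $\pi_k$ be the function of definition 4.2 for $\omega=u_k$ and $\ell=\lambda_k(\mu)$, relative to $u_k$. On leg $i$ put $\theta_k:=\psi_k^i-\pi_k$, so that
$$\psi_k=\pi_k+\theta_k+\chi_k .$$
On leg 1, with coefficients evaluated along $u_k$, (3.2) gives

$$\theta_k(t)=\nu_k\Phi_{1,z_1}+\int_t^T(\nu_k\Phi_p+\chi_kf_p)\,d\tau+\int_t^T\theta_kf_p\,d\tau, \tag{5.9}$$

and leg 2 is symmetric. Theorem 3.1(a) and Gronwall's inequality give $|\theta_k|\le K$. By (5.4),
$$\pi_k[f(y_k,u_k)-f(y_k,v)]\le e_k+K(1+|\chi_k|)\quad\text{for all }v\in U.$$
Take the supremum over $v$, integrate over the hook, and use (5.5). Since $h^k_\mu$ is positively homogeneous in $\ell$, (4.3) and (5.2) yield
$$|\lambda_k(\mu)|\,r^k_\mu(u_k)\le h^k_\mu(u_k,\lambda_k(\mu))\le K\big(1+M_k1_{B_k}(\mu)\big).$$
In view of (5.8),

$$|\lambda_k|\le K+Kk^21_{B_k},\qquad\text{where }\ \|k^21_{B_k}\|_2\to0. \tag{5.10}$$

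*Step 5. Passage to the limit.* Along a subsequence, $\nu_k\to\nu$ and $\lambda_k\to\lambda$ weakly in $L^2$. By (5.10), $\lambda$ is bounded, and theorem 3.1(c) applies.

The definition of $\nu_k$ gives $\nu_0\ge0$ and the first part of (i). For the second part, test the inequality in (5.2) with bounded measurable selections $c(\mu)$ on arbitrary measurable sets, and use $z_k\to z^*$ in $L^2$. Since $z^*$ is a bounded selection, countably many bounded selections are dense in $C(\mu)$ for a.e. $\mu$. This proves (i).

For fixed $v$, $\Delta_vH_k\to\Delta_vH$ weakly in $L^2(G)$, and $e_k\to0$ in $L^2(G)$. So (5.4) gives (ii) for $v\in U_0$, and then for all $v$.

Since $\sum d_k<\infty$, (4.1) gives

$$\delta_\mu(u_k,u^*)\to0\quad\text{for a.e. }\mu. \tag{5.11}$$

Fix such a $\mu$ outside the earlier null sets. Let $\omega$ be normal, and take $\omega_k$ from step 3. By lemma 4.1, the values of $f$ and $\Phi$ along $\omega_k$, relative to $u_k$, converge boundedly in measure on each leg to their values along $\omega$. The end values converge as well, and $\chi_k\to\chi$ weakly. Hence $I^k_\mu(\omega_k)\to I_\mu(\omega)$. In the same way $I^k_\mu(u_k)\to I_\mu(u^*)$. Now (5.7) gives (iii).

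*Step 6. Nontriviality.* Suppose $\nu=0$ and $\lambda=0$, and fix $\mu$ as above. Then $\chi_k\to0$ weakly on each leg, and $f_y(y_k,u_k)\to f_y(y^*,u^*)$ in $L^2$ of each leg. So the terms of (5.9) that do not contain $\theta_k$ tend to zero pointwise and boundedly. By Gronwall's inequality, so does $\theta_k$.

By (5.11), $\mu\notin B_k$ for large $k$. Hence $\lambda_k(\mu)$ is bounded and $\int_{\Gamma_\mu}e_k\to0$. Let $\ell$ be a limit point of $\lambda_k(\mu)$. Along the corresponding subsequence, $\pi_k$ converges uniformly to the function $\pi$ associated with $u^*$ and $\ell$. Thus $\psi_k\to\pi$ weakly on each leg. In the limit, (5.4) becomes
$$\pi[f(y^*,v)-f(y^*,u^*)]\ge0\quad\text{a.e. on }\Gamma_\mu,\ \text{ for all }v\in U_0 .$$
So $h_\mu(u^*,\ell)=0$. Also $z_k(\mu)\to z^*(\mu)$, and (5.2) gives $\ell(c-z^*(\mu))\le0$ on $C(\mu)$. Since $r_\mu(u^*)>0$, we must have $\ell=0$.

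Therefore $\lambda_k\to0$ a.e. By (5.10) and dominated convergence, $\|\lambda_k\|_2\to0$. This contradicts (5.2), so $(\nu,\lambda)\ne0$.

Finally, let the sets $C(\mu)$ be affine, and suppose $\nu=0$ and $\psi=0$. Then (3.4) gives $\int\lambda(z_k-z^*)\,d\mu=0$. By (i), $\lambda(\mu)$ annihilates $\operatorname{proj}_{C(\mu)}z_k-z^*$. So $\lambda$ is orthogonal in $L^2$ to every $\lambda_k$, and hence to itself. This contradicts $(\nu,\lambda)\neq0$ and proves (iv). ///

**Remark 5.1.** For the unconstrained problem, (ii) is the pointwise principle of [B]. Condition (iii), restricted to controls that differ from $u^*$ on one leg only, is a condition of Srochko's type. Since $\int_0^L(w_1+w_2)\,d\mu=a+b$, hooks with two legs occur on a set of positive measure exactly when $L<a+b$. They do not occur for a rectangle. ///

We turn to the converses.

**Theorem 5.2.** For the unconstrained problem, with $\nu=1$ and $\lambda=0$, the following are equivalent.

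(a) $u^*$ is stationary.

(b) For a.e. $\mu$, $I_\mu(u^*)\le I_\mu(\omega)$ for all hook controls $\omega$.

(c) There is $K$ such that $J(u)\ge J(u^*)-K\,d(u,u^*)^{3/2}$ for all controls $u$.

**Proof:** Theorem 5.1 shows that (a) implies (b), and clearly (c) implies (a). Assume (b), and use theorem 4.3 with $\Theta=0$.

Let $D=\{u\ne u^*\}$ have area $d$ and sections of lengths $m_1(s)$, $m_2(t)$. Put
$$\kappa_1(s):=m_1(s)+\delta_{\mu_1(s)}(u,u^*),\qquad \kappa_2(t):=m_2(t)+\delta_{\mu_2(t)}(u,u^*).$$
By (A.1) and (4.1), each $\kappa_i$ has integral at most $3d$.

Assign a point $(s,t)\in D$ to the vertical leg through it if $\kappa_1(s)\ge\kappa_2(t)$, and to the horizontal leg otherwise. Let $\omega_\mu$ equal $u$ at the points assigned to the legs of $\Gamma_\mu$, and $u^*$ on the rest of $\Gamma_\mu$. Each point is assigned once, so
$$\iint_G\Delta_uH=\int_0^L\int_{\Gamma_\mu}\Delta_{\omega_\mu}H\,d\mu .$$
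At each point of $D$, the value $u^*$ has been restored on the leg with the smaller $\kappa_i$. So (4.6), (A.1) and the Cauchy-Schwarz inequality give
$$\int_0^L|R_\mu(u)-R_\mu(\omega_\mu)|\,d\mu\le K\iint_D\min(\kappa_1,\kappa_2)\le Kd^{1/2}\Big(\iint_G\kappa_1\kappa_2\Big)^{1/2}\le3Kd^{3/2}.$$
Thus (4.5) becomes
$$J(u)-J(u^*)=\int_0^L\big[I_\mu(\omega_\mu)-I_\mu(u^*)\big]d\mu+O(d^{3/2}).$$
The integral is non-negative by (b). ///

**Theorem 5.3.** Let an admissible $u^*$ satisfy (i)-(iii) of theorem 5.1, with $\nu_0=1$ and $\lambda$ bounded. Suppose there is $\rho>0$ such that, for a.e. $\mu$, each weight $w_i$ is either zero or at least $\rho$, and $r_\mu(\omega)\ge\rho$ whenever $\operatorname{dist}(z^\omega,C(\mu))\le\rho$. Then
$$J^0(u)\ge J^0(u^*)-K\,d(u,u^*)^{4/3}$$
for all admissible $u$, where $K$ depends also on $\rho,\nu,\lambda$. In particular, $u^*$ is stationary.

**Proof:** Since $J$ is bounded, we may assume that $d=d(u,u^*)$ is small. Use theorem 4.3 with $\Theta=\lambda(\mu)z$. Let $A:=\{\mu:\delta_\mu(u,u^*)>d^{1/3}\}$, so that $|A|\le2d^{2/3}$. By (i),
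$$J^0(u)-J^0(u^*)\ge\mathcal J(u)-\mathcal J(u^*)-\int_A\lambda(z-z^*)\,d\mu .$$
Outside $A$ we have $m_i\le d^{1/3}/\rho$. By (4.7), the integral of $|R_\mu(u)|$ over the complement of $A$ is at most $Kd^{4/3}$. By (ii) and (A.2),
$$\iint_G\Delta_uH\ge\int_A\int_{\Gamma_\mu}\Delta_uH\,d\mu-K|A|^2 .$$
Hence (4.5) gives
$$J^0(u)-J^0(u^*)\ge\int_A\big[I_\mu(u)-I_\mu(u^*)+\lambda(z^u-z)\big]d\mu-Kd^{4/3}.$$
We have $z\in C(\mu)$ and $|z^u-z|\le Kd$. Lemma 4.2 supplies a feasible, hence normal, hook control within $\delta_\mu$-distance $Kd$ of $u$. Since $\chi$ is bounded, $I_\mu$ is Lipschitz for $\delta_\mu$. So by (iii) the last integrand is at least $-Kd$, and its integral is at least $-Kd^{5/3}$. ///

## 6. Application to a prescribed trace, and examples.

**Example 6.1: a prescribed trace.** Require $x(\gamma(\mu))=\varphi(\mu)$ for all $\mu$, where $\varphi$ is Lipschitz and $\varphi(0)=x_1(a)$. By (A.3), this is (2.3) with $C(\mu)=\{z:z_2-z_1=\varphi'(\mu)\}$. The multiplier has the form $\lambda=(-\sigma,\sigma)$. A constant $\sigma$ with $\nu=0$ gives $\psi=0$ and carries no information. Assertion (iv) excludes this degenerate multiplier.

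Only vectors $\ell=(-\sigma,\sigma)$ matter in (4.3). Suppose that, a.e. in $G$, the convex hull of $f(y^*,U)$ contains a ball of fixed radius centred at $f(y^*,u^*)$. Gronwall's inequality gives $|\pi|\ge|\ell_i|/K$ on leg $i$. So for such unit vectors $\ell$, $h_\mu(u^*,\ell)$ is at least a fixed positive multiple of $w_1T+w_2S$. If $G$ is convex, then $w_1T+w_2S\ge\max(aw_2,bw_1)$, and (5.1) holds.

Condition (5.1) also covers discrete control sets. For $x_{st}=u\in\{0,1\}$, it says exactly that $\varphi'(\mu)$ stays uniformly away from the ends of the interval of values of $z_2^\omega-z_1^\omega$.

In the remaining examples, $x_1=x_2=0$, $l=0$ and $u^*=0$.

**Example 6.2: single characteristics do not suffice.** On the triangle $s+t\le1$, let $x_{st}=u\in[-1,1]$ and
$$J=\iint_Gu^2-\int_0^1\varphi(s)\,(x_t-x_s)^2(s,1-s)\,ds,\qquad \varphi(s)=1+s(1-s).$$
This has the form (1.2), since $x_t-x_s=\sqrt2\,x_\mu$. Here $\psi=0$ and $H=u^2$, so the pointwise principle holds with a unique minimizer. At the boundary point $(s,1-s)$,
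$$\sqrt2\,I_\mu(\omega)=\int_0^{1-s}\omega_1^2+\int_0^s\omega_2^2-\varphi(s)\Big(\int_0^s\omega_2-\int_0^{1-s}\omega_1\Big)^2 .$$
We have $\varphi(s)\max(s,1-s)\le1$. By the Cauchy-Schwarz inequality, $I_\mu(\omega)\ge0=I_\mu(u^*)$ whenever $\omega_1=0$ or $\omega_2=0$. So every condition on a single characteristic holds. But $\omega_1=-1$, $\omega_2=1$ gives $\sqrt2\,I_\mu=-s(1-s)<0$. By theorem 5.1, $u^*$ is not stationary.

The last three examples are posed on the unit square.

**Example 6.3: the exponent $3/2$ is sharp.** Let $x_{st}=u\in[0,1]$ and
$$J=\iint_G\max(s,t)\,u-\frac12\int_{(\gamma)}x_\mu^2\,d\mu .$$
Again $\psi=0$. On a vertical leg,
$$I_\mu(\omega)\ge\int_0^1t\,\omega\,dt-\frac12\Big(\int_0^1\omega\,dt\Big)^2\ge0,$$
and horizontal legs are symmetric. So (b) of theorem 5.2 holds. The indicator function of $[0,\varepsilon]^2$ has $d=\varepsilon^2$ and $J=\frac23\varepsilon^3-\varepsilon^3=-\frac13d^{3/2}$.

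**Example 6.4: normality must be uniform.** In this example and the next, superscripts on $x$ and $u$ denote components. Let $U=[-1,1]^2$ and
$$x^1_{st}=u^1,\qquad x^2_{st}=x^1+(1-s)u^2,\qquad J=\int_0^1x^1(1,t)\,dt,$$
with the constraint $x^2_s(s,1)=0$. For an admissible control, $|\int_0^1x^1(s,t)\,dt|\le1-s$, so $J=0$. Thus $u^*$ is optimal. We have $r_\mu(u^*)=1-s$ on the top side and $r_\mu(u^*)=1$ on the right side, so $u^*$ is normal on almost every hook.

Let $\sigma(s)$ be any integrable multiplier of the constraint. The second component of $\psi$ is $\sigma(s)$, and (ii) forces $\sigma=0$. The first component is then $\nu(1-t)$, and (ii) forces $\nu=0$. So no nontrivial integrable multiplier exists.

**Example 6.5: competitors in (iii) must be normal.** Let $U=[-1,1]\times[0,1]$. Let $\varphi$ be smooth and supported in $(-\frac14,\frac14)$, with $\varphi(0)=1$. Consider
$$x^1_{st}=x^2+1_{\{t>1/2\}}\varphi(x^2_s)\,u^1,\qquad x^2_{st}=1_{\{t<1/2\}}u^2,\qquad J=-\int_0^1\big[(x^2_s(s,1)-\tfrac14)_+\big]^2ds,$$
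with the constraint $x^1_s(s,1)=0$.

At a.e. $s$ with $x^2_s(s,1)\ge\frac14$, the constraint gives $\int_0^1x^2(s,t)\,dt=0$, and so $x^2(s,1)=0$. A Lipschitz function has zero derivative a.e. on its zero set, so these $s$ form a null set. Hence $J=0$ for all admissible controls, and $u^*$ is optimal. Here $r_*=\frac12$.

Condition (ii) forces $\lambda=0$, so $\nu>0$ and $\psi=0$. On each vertical leg, $\omega=(0,1)$ is feasible, yet $I_\mu(\omega)=-\nu/16<0=I_\mu(u^*)$.

## Appendix A: integration and differentiation formulae.

The function $S$ is Lipschitz and monotone. Only countably many of its values have more than one preimage, and $w_1=0$ a.e. on the preimage of any null set. Hence $\mu_1(S(\mu))=\mu$ a.e. on $\{w_1>0\}$. The same holds for $T$, $w_2$ and $\mu_2$. A change of variables gives

$$\int_0^L\varphi\,w_1\,d\mu=\int_0^a\varphi(\mu_1(s))\,ds,\qquad \int_0^L\varphi\,w_2\,d\mu=\int_0^b\varphi(\mu_2(t))\,dt. \tag{A.1}$$

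In particular, $\mu_i^{-1}(A)$ has measure at most $|A|$.

For a.e. $s$, the vertical section of $G$ is $[0,T(\mu_1(s))]$, and similarly for horizontal sections. So, for measurable $A\subseteq[0,L]$ and $\varphi\in L^1(G)$,

$$\int_A\int_{\Gamma_\mu}\varphi\,d\mu=\iint_G\varphi(s,t)\big[1_A(\mu_1(s))+1_A(\mu_2(t))\big]ds\,dt. \tag{A.2}$$

The rectangle $W(\gamma(\mu))$ is $G\cap\{s\le S(\mu)\}$ with its subset $G\cap\{t>T(\mu)\}$ removed. By (A.1),
$$\iint_{W(\gamma(\mu))}x_{st}=\int_\mu^L\Big[w_1\int_0^Tx_{st}(S,t)\,dt-w_2\int_0^Sx_{st}(s,T)\,ds\Big]d\mu' .$$
Add $x_1(S(\mu))+x_2(T(\mu))-x_1(0)$ and differentiate. This gives

$$\frac{d}{d\mu}x(\gamma(\mu))=z_2(\mu)-z_1(\mu)\quad\text{a.e.} \tag{A.3}$$

## Appendix B: solvability and stability of the integral equations.

Define
$$(Vg)(s,t):=\Big(\iint_{W(s,t)}g,\ \int_0^tg(s,\tau)\,d\tau,\ \int_0^sg(\sigma,t)\,d\sigma\Big).$$
Give $L^j(G)$, $1\le j\le\infty$, the equivalent norm $\|e^{-\kappa(s+t)}g\|_j$. By Young's inequality, the three components of $V$ have norms at most $\kappa^{-2}$, $\kappa^{-1}$ and $\kappa^{-1}$. The transposed operator $V^*$ has the same bounds for the weight $e^{\kappa(s+t)}$.

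For $g=x_{st}$, the state equation reads
$$g=f(y_0+Vg,u),\qquad y_0=(x_1+x_2-x_1(0),\,x_1',\,x_2').$$
For large $\kappa$, the right side is a contraction in $L^\infty$, uniformly in $u$. This gives existence, uniqueness and a uniform bound for $y$.

The sum of the equations (3.2) has the form $\psi=\psi_{\rm free}+V^*(\psi\bar f_y)$. For the same reason, it is uniquely solvable in each $L^j(G)$, with $\|\psi\|_j\le K\|\psi_{\rm free}\|_j$.

For two controls $\bar u,\tilde u$ at distance $d$, the difference $g$ of the mixed derivatives satisfies $|g|\le K(1_{\{\bar u\ne\tilde u\}}+|Vg|)$. The weighted $L^1$ norm gives $\|g\|_1\le Kd$. Therefore

$$|\bar x-\tilde x|\le Kd,\qquad \int_0^T|\bar q-\tilde q|\,dt\le Kd\ \text{ on leg 1},\qquad \int_0^S|\bar p-\tilde p|\,ds\le Kd\ \text{ on leg 2}, \tag{B.1}$$

and, by (A.1), $\|\bar y-\tilde y\|_1+\|\bar z-\tilde z\|_1\le Kd$.

**Proof of lemma 4.1:** Hook trajectories are uniformly bounded, by Gronwall's inequality. On leg 1, (B.1) gives
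$$|p^\omega-p^{\tilde\omega}|(t)\le K(d+m_1)+K\int_0^t|p^\omega-p^{\tilde\omega}|\,d\tau .$$
The first estimate of the lemma follows.

By (H2), the coefficients $f_p$ along the two trajectories then differ by at most $K(d+m_1)$ in $L^1$. For $|\ell|=1$, the two functions $\pi$ therefore differ uniformly by at most $K(d+m_1)$. The integrands of $h_\mu$ differ by at most $K(d+m_1)$ in $L^1$. Leg 2 is symmetric.

After multiplication by the weights, $z^\omega$ and $h_\mu(\omega,\ell)$ change by at most $K(d+\delta_\mu(\omega,\tilde\omega))$, uniformly for $|\ell|=1$. The function $\sup_{c\in C(\mu)}\ell(c-z)$ is either identically $+\infty$ or 1-Lipschitz in $z$. This proves (4.4).

If $\omega_j\to\omega$ a.e., repeat these estimates with $d=0$ and with $m_i$ replaced by the integral over leg $i$ of
$$|(f,f_y,\Phi)(y^\omega,\omega_j)-(f,f_y,\Phi)(y^\omega,\omega)|.$$
This integral tends to zero by dominated convergence, which gives the continuity of $z^\omega$ and $r_\mu$. Since $\chi$ is integrable on each leg, $I_\mu$ is continuous as well. ///
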